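# Turning machine learning predictions into gold-standard data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imputation, Le Cam deficiency, missing data, prediction-based inference, sample amplification

## Abstract

Prediction-based (PB) inference combines a few gold-standard outcomes with many machine learning (ML) predictions, and its benefit is often reported as a larger effective sample size. We show that the larger sample can be produced. Suppose that a fraction $\pi$ of $n$ outcomes is labeled. The outcome is categorical, or follows an exponential family, with a parameter that is an $s$-Hölder function of $d$ covariates. For $s>d/2$, we construct an imputed dataset whose joint law is within $O(n^{1/2-s/d+\epsilon})$ in total variation of a gold-standard dataset with a higher labeling probability. The bound is uniform over all prediction models, so any downstream analysis may treat the imputed outcomes as observed. For binary outcomes, the labeling probability rises to $\pi/\{1-(1-\pi)\rho^2(x)\}$, where $\rho^2(x)$ is the share of conditional variance explained by the prediction. This one dataset then retains the semiparametric efficiency bound for every Z-estimation problem. We prove that the labeling probability, the threshold $d/2$, and the error exponent are all optimal.

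## 1 Introduction

Scientists who impute a costly outcome with an ML model would like to analyze the result as though it had been measured. Doing so generally gives invalid inference [1]. PB inference repairs the analysis using a small labeled sample [2]. The repair is made one estimator at a time, and its justification typically rests on asymptotic linearity.

Gronsbell et al. [3] showed that the two-phase sampling estimator of Chen and Chen [4] (CC) is a particularly effective repair. Their homoskedastic regression example has a suggestive feature. If outcomes are labeled with probability $\pi$ and have partial correlation $\rho$ with the predictions, then the entire asymptotic covariance matrix of CC equals that of least squares with labeling probability

$$\frac{\pi}{1-(1-\pi)\rho^2}.\tag{1}$$

Effective sample sizes of this kind are now used to plan studies [5]. They are statements about variances. We ask whether one can generate the dataset that (1) describes, with the right joint distribution, while assuming nothing about the predictions. Such a dataset would pass the benefit of the predictions to every statistical method, including nonparametric confidence bands, post-selection inference, and estimators with non-normal limits.

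We answer this question for nonparametric regression with exponential family outcomes. First, we identify a function $c^*(x)$, generalizing (1), that bounds the labeling probability any valid imputation can deliver. Second, we show that for predictions that rule out no outcome value, no gain is possible when the smoothness $s$ is at most $d/2$. Third, and this is our main result, we construct a procedure that attains $c^*$ for every $s>d/2$. Its error is uniform over prediction models and has the optimal exponent. Fourth, we show that for binary outcomes the imputed data lose no efficiency for any Z-estimation problem.

Section 2 formulates the problem. Section 3 gives the two impossibility results, and Section 4 gives the procedure and its guarantee. Section 5 describes related ideas, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Problem set-up

### 2.1 Notation & target of imputation

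We observe $n$ independent copies of $O=(X,\hat Y,R,RY)$. Here $X\in[0,1]^d$ is a covariate vector, $Y$ is the outcome, and $\hat Y$ is the output of a pre-trained model. The labeling indicator $R$ is independent of $(X,Y,\hat Y)$ and has known mean $\pi\in(0,1)$. We identify the outcome with its sufficient statistic in $\mathbb R^k$ and assume that

$$Y\mid X=x\ \sim\ p_{\theta(x)},\qquad p_\theta(dy)=\exp\{\theta^\top y-\Lambda(\theta)\}\,\nu(dy),$$

where $\nu$ is known and $\theta(\cdot)$ is an unknown $s$-Hölder function. This covers categorical, Poisson, and Gaussian outcomes. For a categorical outcome it requires only smooth class probabilities that are bounded away from zero.

Let $\mathcal P$ be the set of laws $P$ satisfying conditions C.1–C.3 in the Appendix. **The conditional law of $\hat Y$ given $(X,Y)$ is unrestricted.** It need not be continuous in $x$, and $\hat Y$ may collect several predictions or the predictors themselves.

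An *imputation procedure* uses the data and independent randomization to return a function $\hat c:[0,1]^d\to[0,1]$ and a dataset

$$\tilde{\mathcal D}=(X_i,\tilde R_i,\tilde R_i\tilde Y_i)_{i\le n_1},$$

where $n_1\le n$ is nonrandom and $n_1/n\to1$. Its target is a gold-standard dataset $\mathcal D^*$. Given $\hat c$, this consists of $n_1$ fresh independent draws of $(X,Y)$ from $P$, with each outcome revealed with probability $\hat c(X)$. The *error* of the procedure is

$$\Delta_n=\sup_{P\in\mathcal P}\ \mathrm{TV}\big\{(\hat c,\tilde{\mathcal D}),\ (\hat c,\mathcal D^*)\big\},$$

where TV is the total variation distance between the two laws. The procedure is *valid* if $\Delta_n\to0$. It *attains* a function $c:[0,1]^d\to[0,1]$ at $P$ if $E\int(c-\hat c)_+\,dP_X\to0$.

For any method of analysis, rejection probabilities, coverage probabilities, and risks under losses in $[0,1]$ differ by at most $\Delta_n$ between $\tilde{\mathcal D}$ and $\mathcal D^*$.

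### 2.2 Motivation for a new form of imputation

Drawing outcomes from a fitted model is not valid in this sense, even when the fit is efficient. Consider a binary outcome with variance $v$ and no covariates, and let $\hat p$ be an estimator of its mean with variance $v/(c^*n)$. The average of $cn$ draws from $\mathrm{Bernoulli}(\hat p)$ has variance close to $v/(cn)+v/(c^*n)$, whereas real labels give $v/(cn)$.

The draws must therefore be less variable than independent draws, by an amount that offsets the estimation error. With covariates, this cancellation is needed throughout the covariate space and for higher moments as well. Those moments depend on the unknown behavior of the predictions.

### 2.3 Existing PB inference methods

Prediction-powered inference (PPI) [2], its weighted extensions [7–9], and CC all have augmented inverse probability weighting (AIPW) influence functions [3, 6]. Recalibrating the predictions reaches the semiparametric efficiency bound [10–12]. Other methods wrap a general asymptotically normal estimator [13–15]. In each case the output is an estimate of a specified parameter.

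Pseudo-outcomes [16] and recent single-imputation methods [17, 18] do produce completed data, with guarantees for particular moment equations or estimands. Multiple imputation requires combining rules whose validity depends on the analysis [19]. To our knowledge, no existing method reproduces the law of a larger gold-standard sample uniformly over prediction models.

## 3 Asymptotic analysis of imputation procedures

Let $e=Y-E(Y\mid X)$. On square-integrable functions of $(X,Y)$, define

$$\mathcal K t=E\{E(t\mid X,\hat Y)\mid X,Y\}.$$

For each value of $X$, this is a positive self-adjoint contraction. Set

$$t^*=\pi\sum_{j\ge0}(1-\pi)^j\mathcal K^je,\qquad g^*=E(t^*\mid X,\hat Y),$$

$$\mathcal I(x)=\mathrm{Var}(Y\mid X=x),\qquad \mathcal I^*(x)=E(t^*e^\top\mid X=x).$$

Since $t^*-(1-\pi)\mathcal Kt^*=\pi e$, we have

$$\mathrm{Var}\Big\{g^*+\frac R\pi(t^*-g^*)\ \Big|\ X\Big\}=\frac1\pi E\{t^*t^{*\top}-(1-\pi)g^*g^{*\top}\mid X\}=\mathcal I^*(X).\tag{2}$$

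The variable on the left is the efficient score in the missing data theory of Robins, Rotnitzky, and Zhao [6]. Define

$$c^*(x)=\max\{c:\ c\,\mathcal I(x)\preceq\mathcal I^*(x)\}\in[\pi,1].$$

**Example 1 (Binary and Gaussian outcomes).** For binary $Y$, we have $\mathcal Ke=\rho^2(X)e$, where

$$\rho^2(x)=\frac{\mathrm{Var}\{E(Y\mid X,\hat Y)\mid X=x\}}{\mathrm{Var}(Y\mid X=x)}.$$

Hence $c^*(x)$ is given by (1). For instance, $\pi=0.1$ and $\rho^2=0.8$ give $c^*\approx0.36$.

The same formula holds when $(Y,\hat Y)$ is conditionally bivariate normal with correlation $\rho$ and the outcome variance is known. If the variance function is unknown, the sufficient statistic is $(Y,Y^2)$. The relevant eigenvalues of $\mathcal K$ are then $\rho^2$ and $\rho^4$, so $\rho^4$ replaces $\rho^2$ in (1).

Call $P\in\mathcal P$ *interior* if $\theta(\cdot)$ satisfies the range and norm constraints in C.3 strictly.

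**Theorem 1 (Upper limit on the labeling probability).** *If a valid procedure attains $c$ at an interior $P$, then $c\le c^*$ almost everywhere.*

This is an information bound. The next obstruction cannot be seen in the asymptotic variance of any single estimator. Say that the prediction *rules out no outcome* if, for almost every $x$,

$$P_{Y\mid x}\otimes P_{\hat Y\mid x}\ll P_{Y,\hat Y\mid x}.$$

This holds for a classifier with sensitivity and specificity in $(0,1)$ at each $x$, and in the normal example when $|\rho|<1$.

**Theorem 2 (Necessity of smoothness).** *Let $P$ be interior, with a prediction that rules out no outcome. Suppose that a procedure attains $c$ at $P$ and that $P\{c(X)>\pi\}>0$.*

1. *If $s\le d/2$, then $\liminf_n\Delta_n>0$.*
2. *If $s>d/2$, then for every $\epsilon>0$, $\Delta_n\ge n^{1/2-s/d-\epsilon}$ for all large $n$.*

## 4 The proposed imputation procedure

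An AIPW estimator adds terms whose expectations do not depend on the predictions. We multiply them. By independence, the expectation of the product is also free of the predictions. This lets us estimate a whole characteristic function with almost no bias. When $c<c^*$, its Fourier inverse turns out to be almost a probability density, from which we can sample.

Let $s>d/2$ and fix $0<\lambda<1-d/(2s)$. Partition $[0,1]^d$ into $m^d$ equal cubes, called cells, where $m=\lceil n^{(1-\lambda)/d}\rceil$. Put $L=n/m^d\asymp n^\lambda$. The last $\lceil n/\log n\rceil$ units form a pilot sample, and the other $n_1$ form the main sample.

Each cell is treated separately. Rescale it to $[0,1]^d$, and let $\psi(x)$ list the monomials of degree less than $s$, with the constant first. Let $\Psi(x)=\psi(x)\otimes I_k$, a $q\times k$ matrix, and write $\Psi_i=\Psi(X_i)$. The working model in the cell is $\theta(X_i)=\Psi_i^\top\vartheta$.

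Fix a sequence $(t_j,g_j)$ of pairs of bounded $\mathbb R^k$-valued functions of $y$ and $\hat y$, respectively, that is dense in $L^2\times L^2$ under every pair of probability laws. Rational simple functions on countable generating algebras suffice. The *candidates* are the pairs whose index and supremum norms are at most $\log n$. For a candidate $(t,g)$, write $\mu(\theta)=\int t\,dp_\theta$, with derivative $\dot\mu(\theta)=\mathrm{Cov}_\theta\{t(Y),Y\}$.

**Step 1 (Choose the labeling probability).** Let $\hat\vartheta$ be the maximum likelihood estimator from the labeled pilot units in the cell, and put $\hat\theta_i=\Psi_i^\top\hat\vartheta$. For each candidate, define

$$\xi_i=\Psi_i\Big[\frac{R_i}\pi\{t(Y_i)-\mu(\hat\theta_i)\}+\Big(1-\frac{R_i}\pi\Big)g(\hat Y_i)\Big].\tag{3}$$

Let $V_0$, $B_0$, and $J_0$ be the averages of $\xi_i\xi_i^\top$, $\Psi_i\dot\mu(\hat\theta_i)\Psi_i^\top$, and $\Psi_i\ddot\Lambda(\hat\theta_i)\Psi_i^\top$ over the pilot units in the cell. With $\delta=1/\log n$, select the candidate that allows the largest $c\in[0,1]$ satisfying

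$$c\,(V_0+\delta I)\preceq B_0J_0^{-1}B_0^\top.\tag{4}$$

If this $c$ is undefined or at most $\pi$, set $\hat c=\pi$ on the cell and copy its main-sample rows $(X_i,R_i,R_iY_i)$. Otherwise set $\hat c=c$, call the cell *active*, and continue.

**Step 2 (Choose the units to label).** From now on, $i$ runs over the $N$ main-sample units in the cell. Draw fresh independent $\tilde R_i\sim\mathrm{Bernoulli}(\hat c)$. Define

$$B=\frac1N\sum_i\Psi_i\dot\mu(\hat\theta_i)\Psi_i^\top,\qquad J=\frac1N\sum_i\tilde R_i\Psi_i\ddot\Lambda(\hat\theta_i)\Psi_i^\top,\qquad T_0=\sum_i\tilde R_i\Psi_i\dot\Lambda(\hat\theta_i).$$

Real labels $y=(y_i)$ on the chosen units would have sufficient statistic $T(y)=\sum_i\tilde R_i\Psi_iy_i$. It takes values in $\mathcal T=\mathbb Z^k\times\mathbb R^{q-k}$ for lattice outcomes and in $\mathcal T=\mathbb R^q$ otherwise. Densities on $\mathcal T$ are taken with respect to counting measure times Lebesgue measure.

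**Step 3 (Draw the sufficient statistic).** Put $\zeta_i=B^{-1}\xi_i$ and

$$G(w)=\prod_i\big(1+N^{-1/2}w^\top\zeta_i\big),\qquad \hat\chi(u)=e^{-u^\top Ju/2}\,[D_u(\partial_w)G](\mathrm iJu).\tag{5}$$

Here $D_u$ is the bias-correcting polynomial of Lemma 2, which is obtained by solving a finite linear system. Writing $\varpi=3.14\ldots$ and $|\cdot|$ for the maximum norm, let

$$\hat f(\tau)=\mathrm{Re}\ (2\varpi\sqrt N)^{-q}\int_{|u|\le\log^3n}e^{-\mathrm iu^\top(\tau-T_0)/\sqrt N}\,\hat\chi(u)\,du.\tag{6}$$

Draw $\tau$ from the density proportional to $\hat f_+$ on $\mathcal T_0=\{\tau\in\mathcal T:|\tau-T_0|\le N\}$.

**Step 4 (Draw the labels).** Put $\sigma=n^{-(q+2+s/d)}$. Let $\gamma_\sigma$ be the density on $\mathcal T$ of a noise vector whose lattice coordinates are zero and whose other coordinates are independent $N(0,\sigma^2)$. Draw $(\tilde Y_i:\tilde R_i=1)$ from the law proportional to

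$$\gamma_\sigma\{\tau-T(y)\}\prod_{i:\tilde R_i=1}\nu(dy_i).$$

If a draw in Step 3 or 4 is undefined, make it arbitrarily.

**Theorem 3 (Predictions can be exchanged for labels).** *Let $s>d/2$. The procedure always returns $\hat c\ge\pi$, attains $c^*$ at every $P\in\mathcal P$, and has error*

$$\Delta_n\le Cn^{1/2-s(1-\lambda)/d}\longrightarrow0.$$

Since $\lambda$ can be arbitrarily small, Theorems 1 and 2 show that the labeling probability, the smoothness threshold, and the error exponent cannot be improved.

An analyst may prefer an ordinary random sample to one with a varying labeling probability.

**Corollary 1 (A larger random sample).** *Keep each imputed pair $(X_i,\tilde Y_i)$ with probability $(\min_x\hat c(x))/\hat c(X_i)$. Uniformly over $\mathcal P$, the retained pairs are within $\Delta_n$ in total variation of an i.i.d. sample from $P_{XY}$ of independent random size. If the law of $(Y,\hat Y)$ given $X=x$ is continuous in $x$ in total variation, and $c$ is a constant with $c<c^*(x)$ for all $x$, then this size exceeds $cn$ with probability tending to one.*

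### 4.1 Relationship to the CC and PPI estimators

Let $\beta^*$ solve $E\phi(Y,X;\beta)=0$. Write $\phi=\phi(Y,X;\beta^*)$, assumed square integrable, and $A=-\{E\,\partial\phi/\partial\beta^\top\}^{-1}$. The efficiency bound for $\beta^*$ from gold-standard data with labeling probability $c(\cdot)$ and no predictions is [6]

$$\Sigma(c)=A\Big[\mathrm{Var}\{E(\phi\mid X)\}+E\Big\{\frac{\mathrm{Var}(\phi\mid X)}{c(X)}\Big\}\Big]A^\top.$$

The bound for the original PB problem is

$$\Sigma^{\rm PB}=A\big[\mathrm{Var}(\phi)+(\pi^{-1}-1)E\,\mathrm{Var}(\phi\mid X,\hat Y)\big]A^\top.$$

The asymptotic variances of PPI, its weighted extensions, and CC are all at least $\Sigma^{\rm PB}$ [3].

**Corollary 2 (No efficiency loss for binary outcomes).** *If $Y$ is binary, then for every such $\phi$, $\Sigma(c^*)=\Sigma^{\rm PB}$ and $\Sigma(\hat c)\preceq\Sigma^{\rm PB}+o_p(1)I$.*

The imputed dataset is constructed without knowledge of $\phi$.

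## 5 Related literature

### 5.1 Sample amplification

Axelrod et al. [20, 21] asked when $n$ observations can be converted into a larger sample that is close in total variation to a real one. Our outer scheme, which simulates a sufficient statistic and then samples conditionally on it, follows [21]. Without side information, vanishing error permits only $o(n)$ extra observations in regular models. Theorem 3 shows that predictions permit a constant-factor increase in a nonparametric model, and it gives the factor.

### 5.2 Asymptotic equivalence

In a fixed parametric model, Le Cam's theory reduces the local comparison of experiments to an ordering of information matrices [22]. Theorem 1 is an argument of this type. Nonparametric equivalences with Gaussian experiments are given in [23–25], and their failure at critical smoothness is shown in [26]. We borrow localization, piecewise polynomial approximation, and random-sign alternatives from this tradition.

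Our source experiment also contains an unrestricted nuisance parameter, the law of the predictions. A first-order normal approximation in each cell would typically leave a squared Hellinger error of order $1/L$. Summing over $n/L$ cells would require $L\gg\sqrt n$, and hence $s>d$. The product in (5) makes the error per cell smaller than any prescribed power of $n$, which is what allows us to reach $d/2$.

### 5.3 Signed kernels and product estimators

Lou, Bresler, and Pananjady [27] obtain reductions between statistical models by sampling from the positive part of a signed kernel, as we do in Step 3. Products of independent unbiased estimators are familiar in Monte Carlo simulation [28]. The new ingredient here is a kernel built from AIPW factors. Its expectation is the same for all prediction models, and its near-positivity follows from the checkable variance inequality (4).

## 6 Discussion

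Above smoothness $d/2$, the effective sample size of PB inference can be realized as a dataset. A data holder can perform the imputation once, and analysts can then use methods designed for gold-standard data.

The guarantee concerns the joint law of the released dataset. The imputed outcomes replace the observed ones and are not estimates of individual outcomes. The guarantee does not extend to a dataset linked back to $\hat Y$, to the original labels, or to covariates omitted from $X$.

We have assumed a fixed covariate dimension, known $\pi$ and $s$, and, for non-categorical outcomes, a correctly specified response family. Validity is uniform over $\mathcal P$, whereas attainment of $c^*$ is pointwise. The tuning choices were made to simplify the proofs, and we have not studied numerical performance. A practical implementation, and an extension to high-dimensional covariates, remain open.

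## Appendix: Theoretical results

### A.1 Basic assumptions

**C.1** $X$ has a density $f$ on $[0,1]^d$ with $f_0\le f\le1/f_0$, for a fixed $f_0>0$.

**C.2** $\nu$ is a probability law on $\mathbb R^k$ that is not concentrated on an affine hyperplane. Either it is supported on $\mathbb Z^k$ and the differences of its support points generate $\mathbb Z^k$ (the lattice case), or its characteristic function satisfies $\limsup_{|z|\to\infty}|\hat\nu(z)|<1$.

**C.3** $\theta(\cdot)$ takes values in a fixed compact subset $\Theta$ of the interior of $\{\Lambda<\infty\}$, and its $s$-Hölder norm is at most a fixed $M_0$. With $r=\lceil s\rceil-1$, this norm controls the derivatives up to order $r$ and the $(s-r)$-Hölder constants of those of order $r$.

The prediction takes values in a fixed standard Borel space. An interior $P$ has $\theta(\cdot)$ valued in the interior of $\Theta$, with norm less than $M_0$.

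Throughout, $n$ is large, and $C,\kappa>0$ are constants that may change between lines. Fix a compact neighborhood $\Theta_1$ of $\Theta$ in the interior of $\{\Lambda<\infty\}$. The laws $p_\theta$, $\theta\in\Theta_1$, have uniformly subexponential tails and satisfy $\kappa I\preceq\ddot\Lambda(\theta)\preceq CI$. The functions $\Lambda$ and $\mu$ extend analytically to a complex neighborhood of $\Theta_1$, on which $|\Lambda|\le C$ and $|\mu|\le C\sup|t|$.

### A.2 Results for arbitrary imputation procedures

Both proofs use the following perturbations. Let $a(x)\in\mathbb R^k$ be smooth, and let $b(x,y,\hat y)$ be bounded with $E(b\mid X,Y)=0$. For a small real function $u(x)$, define $P_u$ by keeping the law of $X$, replacing $\theta$ by $\theta+ua$, and multiplying the conditional law of $\hat Y$ by $1+ub$.

For constant $u$, this family is differentiable in quadratic mean. The observed-data score at zero is the conditional expectation of the full-data score [29, Lemma 25.34], namely

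$$S_b=R(a^\top e+b)+(1-R)E(a^\top e+b\mid X,\hat Y).$$

The function $e(x,y)=y-E_P(Y\mid X=x)$ is always computed under $P$.

**Proof of Theorem 1.** Take $u=n^{-1/2}$. Then $P_u\in\mathcal P$, and $P_u^n$ is contiguous to $P^n$. Put $v=E\{c(X)(a^\top e)^2\}$. We claim that $v\le ES_b^2$, and we may assume $v>0$.

Thin the imputed labels independently to probability $\hat c\wedge c$, with resulting indicators $R_i'$, and set

$$U=n^{-1/2}\sum_{i\le n_1}R_i'\,a(X_i)^\top e(X_i,\tilde Y_i).$$

We have $\hat c\wedge c\to c$ in $L^1$, in probability under $P$ and hence under $P_u$. On $\mathcal D^*$, the Lyapunov central limit theorem, applied given $\hat c$, shows that $U$ tends to $N(0,v)$ under $P$ and to $N(v,v)$ under $P_u$. Validity gives the same limits on $\tilde{\mathcal D}$.

The test that rejects when $U>0$ is a randomized test based on the original data, with limiting level $1/2$ and limiting power $\Phi(\sqrt v)$. Local asymptotic normality and the Neyman–Pearson lemma bound this power by $\Phi\{(ES_b^2)^{1/2}\}$. This proves the claim.

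Now let $b^*=\pi^{-1}a^\top\{t^*-(1-\pi)g^*\}-a^\top e$. It satisfies $E(b^*\mid X,Y)=0$, so truncating and recentering approximates it in $L^2$ by admissible functions $b$. Moreover,

$$S_{b^*}=a^\top\{g^*+(R/\pi)(t^*-g^*)\}.$$

By (2), $E\{a^\top(\mathcal I^*-c\mathcal I)a\}\ge0$ for every smooth $a$. Such functions are dense in $L^2$, so $c\mathcal I\preceq\mathcal I^*$ almost everywhere. ∎

**Proof of Theorem 2.** Take $a=(1,0,\ldots,0)^\top$. Write $e_1=a^\top e$, and let $1_+$ be the indicator of $\{x:c(x)>\pi\}$.

*A perturbation that unlabeled units barely see.* Let $\omega$ be the density of $P_{Y\mid x}\otimes P_{\hat Y\mid x}$ with respect to $P_{Y,\hat Y\mid x}$. Then $E(\omega\mid X,Y)=1$ and $E(e_1\omega\mid X,\hat Y)=0$. The integrable function $b^\circ=e_1(\omega-1)$ therefore has conditional mean zero given $(X,Y)$, and

$$S_{b^\circ}=Re_1\omega,\qquad E(|S_{b^\circ}|\mid X)=\pi E(|e_1|\mid X).$$

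Approximating $b^\circ$ in $L^1$, we can fix an admissible bounded $b$ such that

$$\gamma:=E\big[1_+(X)\{c(X)|e_1|-|S_b|\}\big]>0.$$

*Random alternatives.* Let $Q\ge1$ be a constant chosen below. In this proof, take $m=\lceil(Qn)^{1/d}\rceil$ and divide the cube into $K=m^d$ bins. Let $j(x)$ be the bin containing $x$, and let $N_j$ be the number of observations in bin $j$.

Fix a smooth function $0\le w\le1$, compactly supported in $(0,1)^d$, with integral $\bar w>0$. Put $w_n(x)=w(mx\bmod1)$. For $\varepsilon\in\{-1,1\}^K$, let

$$u_\varepsilon(x)=\eta\,\varepsilon_{j(x)}w_n(x),\qquad \eta=\eta_0\,m^{-\max(s,d/2)}.$$

The Hölder norm of $u_\varepsilon$ is at most $C\eta_0$. Thus $P_{u_\varepsilon}\in\mathcal P$ for a small fixed $\eta_0$.

The likelihood ratio of $P_{u_\varepsilon}^n$ to $P^n$ has second moment at most $(1+C\eta^2)^n\le C$. By Cauchy–Schwarz, $E\int(c-\hat c)_+\,dP_X\to0$ under $P_{u_\varepsilon}$, uniformly in $\varepsilon$. From now on, $\varepsilon$ is uniformly distributed.

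*Posterior bounds.* Given the data, the signs are independent. Let $z_j$ be their posterior means. Let $z(O_i)$ be the posterior mean of $\varepsilon_{j(X_i)}$ given $O_i$ alone. Log odds add, and $|\tanh|$ is subadditive, so

$$|z_j|\le\sum_{i:j(X_i)=j}|z(O_i)|.\tag{7}$$

For every $p\ge2$,

$$E\{|z(O)|\mid X\}=\eta w_n(X)E_P(|S_b|\mid X)+O(\eta^2),\qquad E\{|z(O)|^p\mid X\}\le C_p\eta^p.\tag{8}$$

The first expectation is the total variation distance between the two conditional laws of $O$, and the formula follows by Taylor expansion in $L^1$. For the second, the full-data log odds are at most $C\eta(1+|Y|)$ in absolute value, and Jensen's inequality applies.

*A statistic with the wrong mean.* Define

$$U=n^{-1/2}\sum_{i\le n_1}\varepsilon_{j(X_i)}1_+(X_i)\,\tilde R_i\,\mathrm{sign}\,e_1(X_i,\tilde Y_i),$$

and let $U^*$ be the same statistic computed on $\mathcal D^*$. In this part of the proof, $C$ does not depend on $Q$.

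Conditioning on the data and the randomization gives $EU\le n^{-1/2}\sum_iE\{1_+(X_i)|z_{j(X_i)}|\}$. Apply (7) and (8). The expected number of other observations in the bin of observation $i$ is at most $C/Q$. Also, $\int w_nF\to\bar w\int F$ for every integrable $F$. Therefore

$$EU\le\sqrt n\,\eta\,\big\{\bar wE_P(1_+|S_b|)+C/Q+o(1)\big\}.$$

For the gold-standard data, Taylor expansion gives

$$E(U^*\mid\varepsilon,\hat c)=\frac{n_1}{\sqrt n}\int1_+\hat c\,\big\{\varepsilon_{j(x)}E_P(\mathrm{sign}\,e_1\mid x)+\eta w_nE_P(|e_1|\mid x)+O(\eta^2)\big\}\,dP_X.\tag{9}$$

The first term has the form $\sum_j\varepsilon_j\alpha_j$, where $\alpha_j$ is determined by $\hat c$ and $|\alpha_j|\le C\sqrt n/K$. Since $E|z_j|\le C\eta/Q$, its mean is at most $C\sqrt n\,\eta/Q$ in absolute value. Hence

$$EU^*\ge\sqrt n\,\eta\,\big\{\bar wE_P(1_+c|e_1|)-C/Q-o(1)\big\}.$$

For a large fixed $Q$, we conclude that $EU^*-EU\ge\bar w\gamma\sqrt n\,\eta/2$.

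*From means to total variation.* Suppose that the $\alpha_j$ are functions of the data and the randomization, with $|\alpha_j|\le C(1+N_j)/\sqrt n$. The counts $N_j$ have bounded moments. The conditional Marcinkiewicz–Zygmund inequality, together with (7) and (8), gives

$$\Big\|\sum_j\varepsilon_j\alpha_j\Big\|_p\le C_p\Big\|\sum_j\alpha_j^2\Big\|_{p/2}^{1/2}+\sum_j\|z_j\alpha_j\|_p\le C_p(1+\sqrt n\,\eta)\le C_p.$$

This bounds the moments of $U$ and of the conditional mean (9). The remaining part of $U^*$ is conditionally a normalized sum of independent, bounded, centered variables. Thus $\|U\|_p+\|U^*\|_p\le C_p$.

The laws of $U$ and $U^*$ are within $\Delta_n$ in total variation. A maximal coupling and Hölder's inequality now yield

$$\sqrt n\,\eta\le C_p\Delta_n^{1-1/p}.$$

Since $\sqrt n\,\eta\asymp n^{-(s/d-1/2)_+}$ and $p$ is arbitrary, both claims follow. ∎

### A.3 Results for the proposed procedure

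In the lemmas and the error bound, constants are uniform over $\mathcal P$ and over cells. The symbol $\ell$ denotes a bound of the form $(\log n)^C$, which may change between lines. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

In each cell, replace $\theta(x)$ by its Taylor polynomial $\Psi(x)^\top\vartheta$. Then $|\vartheta|\le C$ and the approximation error is at most $Cm^{-s}$. Keep the law of $X$ and the conditional law of $\hat Y$ given $(X,Y)$, and call the resulting distribution $P^\circ$. Its Kullback–Leibler divergence from $P$ is at most $Cm^{-2s}$, so

$$\mathrm{TV}\{P^n,(P^\circ)^n\}\le C\sqrt n\,m^{-s}.\tag{10}$$

Replacing $P$ by $P^\circ$ changes the distance in the definition of $\Delta_n$ by at most three times (10). We may therefore work under $P^\circ$, where the working model is exact.

Let $\mathcal F$ be generated by the pilot sample, all covariates, and the indicators drawn in Step 2. In an active cell, put

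$$h_0=\sqrt N(\vartheta-\hat\vartheta),\qquad V=N^{-1}\sum_i\xi_i\xi_i^\top.$$

The *population counterpart* of $V_0$, $B_0$, or $J_0$ is the expectation of its summand, given that $X$ is in the cell, with $\vartheta$ in place of $\hat\vartheta$.

**Lemma 1 (Pilot sample).** *There is an event $\mathcal A\in\mathcal F$, whose complement has negligible probability, on which the following hold. In every cell, $N\asymp L$ and $|h_0|\le\ell$. For every candidate, $V_0,B_0,J_0$ are within $\ell L^{-1/2}$ of their population counterparts. In every active cell,*

$$\kappa I\preceq J\preceq CI,\qquad \|B\|\le C\log n,\qquad \|B^{-1}\|\le\ell,\qquad E(V\mid\mathcal F)+\tfrac34\delta I\preceq BJ^{-1}B^\top.$$

*Proof.* All statements below hold outside negligible events, so we may take a union bound over cells and candidates.

By C.1, each cell has $N\asymp L$ and contains on the order of $L/\log n$ labeled pilot units. The average of $\Psi_i\Psi_i^\top$ over those units is at least $\kappa I$. Their average log-likelihood is therefore concave, and strongly concave on a fixed ball about $\vartheta$. By Bernstein's inequality, its gradient at $\vartheta$ is $O(\ell L^{-1/2})$. Hence $|\hat\vartheta-\vartheta|\le\ell L^{-1/2}$.

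The summands of $V_0,B_0,J_0$ and of $E(V\mid\mathcal F),B,J/\hat c$ are bounded by $\ell$ and are $\ell$-Lipschitz in $\hat\vartheta$ near $\vartheta$. Replacing $\hat\vartheta$ by $\vartheta$ and applying Hoeffding's inequality shows that both triples are within $\ell L^{-1/2}$ of the same population triple. This gives the bounds on $J$ and $B$.

Since $\ell L^{-1/2}=o(\delta)$ and $\hat c\ge\pi$, the last inequality follows from (4). It implies $BB^\top\succeq\kappa\delta I$, which bounds $B^{-1}$. ∎

In Lemmas 2 and 3, fix an active cell and condition on $\mathcal F$, on the event $\mathcal A$. The $\zeta_i$ are then independent and bounded by $\ell$. For a free variable $h$, define

$$\bar\zeta_i(h)=B^{-1}\Psi_i\big\{\mu(\hat\theta_i+N^{-1/2}\Psi_i^\top h)-\mu(\hat\theta_i)\big\}.$$

Because $R_i$ is independent of $(X_i,Y_i,\hat Y_i)$, we have $E(\zeta_i\mid\mathcal F)=\bar\zeta_i(h_0)$ for every prediction model. Define $F_1$ by

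$$\prod_i\{1+N^{-1/2}w^\top\bar\zeta_i(h)\}=e^{w^\top h}F_1(w,h).\tag{11}$$

At $h=h_0$, the left side equals $E\{G(w)\mid\mathcal F\}$.

Let $\chi(u,h)$ be the characteristic function of $(T-T_0)/\sqrt N$ when the chosen units receive real labels with coefficient vector $\hat\vartheta+h/\sqrt N$. Near the origin, its logarithm is

$$\sum_i\tilde R_i\Big[\Lambda\Big(\hat\theta_i+\frac{\Psi_i^\top(h+\mathrm iu)}{\sqrt N}\Big)-\Lambda\Big(\hat\theta_i+\frac{\Psi_i^\top h}{\sqrt N}\Big)-\frac{\mathrm iu^\top\Psi_i\dot\Lambda(\hat\theta_i)}{\sqrt N}\Big].$$

Define $F_2$ by

$$\chi(u,h)=\exp(\mathrm iu^\top Jh-u^\top Ju/2)\,F_2(u,h).$$

Both $F_1$ and $F_2$ can be computed without knowing $P$.

Put $\varrho=N^{1/8}$. For complex $|h|\le2\varrho$, Taylor expansion and the definition of $B$ give

$$\bar\zeta_i(h)=O(\ell|h|/\sqrt N),\qquad N^{-1/2}\sum_i\bar\zeta_i(h)=h+O(\ell|h|^2/\sqrt N).$$

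Expanding the logarithms shows that $F_1$ and $F_2$ are analytic for complex arguments of norm at most $2\varrho$, where

$$|F_1-1|+|F_2-1|\le\ell\varrho^3N^{-1/2}=o(1),\qquad F_1(0,h)=F_2(0,h)=1.\tag{12}$$

Fix an integer $M$ with $\lambda(M/16-q)>2+s/d$. For analytic functions of $h$, let $\|F\|=\sup_{|h|\le\varrho}|F(h)|$, and let $\Pi F$ be the Taylor polynomial of degree $M$ at zero. For a polynomial $D$ of degree at most $M$, define

$$(\mathcal L_wD)(h)=e^{-w^\top h}D(\partial_w)\{e^{w^\top h}F_1(w,h)\}=\sum_\alpha\frac{\partial^\alpha D(h)\,\partial_w^\alpha F_1(w,h)}{\alpha!}.$$

**Lemma 2 (Bias correction).** *For complex $|u|\le N^{1/16}$, the equation*

$$\Pi\mathcal L_{\mathrm iJu}D_u=\Pi F_2(u,\cdot)$$

*has a unique polynomial solution of degree at most $M$. It is analytic in $u$, its coefficient of $h^\alpha$ is at most $C\varrho^{-|\alpha|}$ in modulus, and $D_0=1$. For real $u$ in this range,*

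$$\big|E\{\hat\chi(u)\mid\mathcal F\}-\chi(u,h_0)\big|\le\ell N^{-M/8}.$$

*Proof.* By Cauchy's inequalities, the coefficient of $h^\alpha$ in $F$ is at most $\varrho^{-|\alpha|}\|F\|$, where $|\alpha|$ is the total degree. Hence $\|\Pi F\|\le C\|F\|$ and $\|\partial^\alpha D\|\le C\|D\|$.

By (12) and Cauchy's inequalities in $w$, we have $\|\mathcal L_wD-D\|\le o(1)\|D\|$ uniformly for $|w|\le\varrho$. Thus $\Pi\mathcal L_w$ is invertible on polynomials of degree at most $M$. Its inverse is analytic in $w$ and has norm at most 2. This gives existence, uniqueness, analyticity, and $\|D_u\|\le C$. At $u=0$, the constant 1 solves the equation.

The function $\mathcal L_{\mathrm iJu}D_u-F_2(u,\cdot)$ has norm at most $C$ and vanishes to order $M+1$ at zero. By the Schwarz lemma, its value at $h_0$ is $O\{(|h_0|/\varrho)^{M+1}\}$. Finally, $G$ is a polynomial in $w$, so differentiation commutes with expectation, and (5) and (11) give

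$$E\{\hat\chi(u)\mid\mathcal F\}=\exp(\mathrm iu^\top Jh_0-u^\top Ju/2)\,(\mathcal L_{\mathrm iJu}D_u)(h_0).$$

The exponential has modulus at most one for real $u$. ∎

**Lemma 3 (Near-positivity).** *There is an event $\mathcal B$ such that $\sup_\tau E\{|\hat f(\tau)|1_{\mathcal B^c}\mid\mathcal F\}$ is negligible and, on $\mathcal B$,*

$$\int_{\mathcal T_0}\hat f_+\le1+\ell N^{q-M/16}.$$

*Proof.* Put $Z=N^{-1/2}\sum_i\zeta_i$, whose conditional mean is $O(\ell)$. Let

$$\mathcal B=\big\{|Z|\le N^{1/16},\ \ V\preceq E(V\mid\mathcal F)+\delta I/4\big\}.$$

By Hoeffding's inequality, $P(\mathcal B^c\mid\mathcal F)\le C\exp(-N^{1/8}/\ell)$.

*The contribution of $\mathcal B^c$.* Take real $|u|\le\log^3n$ and complex $|v|\le N^{-1/2}$. At $w=\mathrm iJu+v$, the numbers $z_i=N^{-1/2}w^\top\zeta_i$ satisfy $|\mathrm{Re}\,z_i|+|z_i|^2\le\ell/N$. Since $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$, we get $|G(w)|\le e^\ell$. Cauchy's inequalities then give the deterministic bound $|\hat f|\le e^\ell$. This proves the first claim.

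*The form of $\hat\chi$ on $\mathcal B$.* Put $\Omega=B^{-1}VB^{-\top}$ and $H=J-J\Omega J$. Lemma 1 gives $\Omega\preceq J^{-1}-(\delta/2)B^{-1}B^{-\top}$, and therefore

$$\kappa(\log n)^{-3}I\preceq H\preceq CI.\tag{13}$$

For complex $|w|\le\varrho$,

$$\log G(w)=w^\top Z-w^\top\Omega w/2+O(\ell N^{-1/8}).$$

It follows that $|G(w+v)|\le2|G(w)|$ whenever $|w|\le CN^{1/16}$ and $|v|\le1/\varrho$. Hence $|\partial^\alpha G(w)|\le2\alpha!\varrho^{|\alpha|}|G(w)|$. By the coefficient bound in Lemma 2, $|D_u(\partial_w)G|\le C|G|$ at $w=\mathrm iJu$. Thus

$$\hat\chi(u)=\exp(\mathrm iu^\top JZ-u^\top Hu/2)\,F_3(u),$$

where $F_3$ is analytic and bounded by $C$ for complex $|u|\le N^{1/16}$, and $F_3(0)=1$.

*Inversion.* Let $\sum_{|\alpha|\le M}a_\alpha u^\alpha$ be the Taylor polynomial of $F_3$. Then $a_0=1$ and $|a_\alpha|\le CN^{-|\alpha|/16}$. Substituting it in (6) changes $\hat f$ by $O(\ell N^{-M/16})$. By (13), extending the resulting integral to $\mathbb R^q$ has a negligible effect. So, uniformly in $\tau$,

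$$\hat f(\tau)=N^{-q/2}\,\Gamma\Big(\frac{\tau-T_0}{\sqrt N}-JZ\Big)+O(\ell N^{-M/16}),\qquad \Gamma=\mathrm{Re}\sum_{|\alpha|\le M}a_\alpha(\mathrm i\partial)^\alpha\varphi_H,\tag{14}$$

where $\varphi_H$ is the $N(0,H)$ density.

By (13), $|\partial^\alpha\varphi_H(y)|\le\ell(1+|y|)^M\varphi_H(y)$. Hence $\Gamma\ge\varphi_H/2$ for $|y|\le\log n$, and $|\Gamma|$ is uniformly negligible elsewhere.

The Fourier transform of $\Gamma$ is $e^{-u^\top Hu/2}$ times a polynomial with bounded coefficients and constant term 1. The leading term of (14) therefore integrates to 1 over $\mathbb R^q$. In the lattice case, Poisson summation adds terms at frequencies $2\varpi\sqrt N(j,0)$, $j\in\mathbb Z^k\setminus\{0\}$, whose sum is negligible by (13).

Outside $\mathcal T_0$, the argument of $\Gamma$ has norm at least $\sqrt N/2$, so the leading term has negligible absolute mass there. Since $\mathcal T_0$ has measure at most $CN^q$, the second claim follows. ∎

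Let $\mathcal V=[-\varpi,\varpi]^k\times\mathbb R^{q-k}$ in the lattice case and $\mathcal V=\mathbb R^q$ otherwise. Write $\hat p_\theta$ for the characteristic function of $p_\theta$.

**Lemma 4 (High frequencies).** *For every measurable $\theta:[0,1]^d\to\Theta_1$ and every $v\in\mathcal V$,*

$$\int_{[0,1]^d}\big[1-|\hat p_{\theta(x)}\{\Psi(x)^\top v\}|\big]\,dx\ge\kappa(1\wedge|v|^2).$$

*Proof.* Uniformly on $\Theta_1$, we have $p_\theta\ge\kappa\nu_0$, where $\nu_0(dy)\propto e^{-C|y|}\nu(dy)$ is a probability law. It is equivalent to $\nu$, so it also satisfies C.2. For the non-lattice condition, note that $|\hat\nu_0(z_n)|\to1$ holds exactly when $e^{\mathrm iz_n^\top(y-y')}\to1$ in $\nu_0\otimes\nu_0$-measure, and this property is preserved under equivalence.

Let $W$ be the difference of two independent draws from $\nu_0$, and set

$$\varsigma(v)^2=E\int\big|e^{\mathrm iv^\top\Psi(x)W}-1\big|^2dx.$$

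Since $1-|z|\ge(1-|z|^2)/2$, the integral in the lemma is at least $\kappa\varsigma(v)^2$.

Split $v=(v_0,v')$, where $v_0$ corresponds to the constant monomial. Condition C.2 gives $\varsigma(v_0,0)\ge\kappa(1\wedge|v_0|)$. Also $\varsigma(0,v')\le C(1\wedge|v'|)$. Because $\varsigma$ is even and subadditive,

$$\varsigma(v)\ge\kappa(1\wedge|v_0|)-C(1\wedge|v'|).\tag{15}$$

If $r=0$, we are done. Otherwise, consider a real polynomial $p$ of degree at most $r$ whose nonconstant coefficients form the vector $a$. We claim that

$$1-\Big|\int e^{\mathrm ip(x)}dx\Big|\ge\kappa(1\wedge|a|^2).$$

For small $a$, this follows from linear independence of the monomials. For large $a$, it follows from the van der Corput bound $|\int e^{\mathrm ip}|\le C|a|^{-1/r}$ [30, Proposition 2.1]. In between, it follows from compactness, since a nonconstant polynomial is not almost everywhere constant modulo $2\varpi$.

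Apply this claim given $W$, with $a=(v_\alpha^\top W)_{\alpha\ne0}$. Using $1\wedge(xy)\ge(1\wedge x)(1\wedge y)$, the nondegeneracy of $W$, and compactness of the unit sphere in $v'$, we obtain $\varsigma(v)\ge\kappa(1\wedge|v'|)$. A suitable convex combination of this bound and (15) proves the lemma. ∎

**Proof of Theorem 3.** The inequality $\hat c\ge\pi$ holds by construction.

*The sufficient statistic.* Fix an active cell and condition on $\mathcal F$, on $\mathcal A$. Let $T^\sigma$ be the statistic $T$ computed from fresh real labels, plus independent noise with density $\gamma_\sigma$. Let $f_\sigma$ be its density. A subscript $c$ denotes the non-lattice coordinates of a vector. Fourier inversion on $\mathcal T$ gives

$$f_\sigma(\tau)=(2\varpi)^{-q}\int_{\mathcal V}e^{-\mathrm iv^\top(\tau-T_0)}\,\chi(\sqrt Nv,h_0)\,e^{-\sigma^2\|v_c\|_2^2/2}\,dv.$$

Comparing this with (6) and using Lemma 2,

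$$\sup_\tau\big|E\{\hat f(\tau)\mid\mathcal F\}-f_\sigma(\tau)\big|\le\ell(N^{-M/8}+\sigma^2)+\mathcal E,$$

where

$$\mathcal E=\int_{v\in\mathcal V,\ |v|>N^{-1/2}\log^3n}\ \prod_{i:\tilde R_i=1}\big|\hat p_{\Psi_i^\top\vartheta}(\Psi_i^\top v)\big|\ e^{-\sigma^2\|v_c\|_2^2/2}\,dv.$$

Given the pilot sample and $N$, the pairs $(X_i,\tilde R_i)$ are i.i.d., and the rescaled covariates have density at least $f_0^2$. Since $\hat c\ge\pi$, Lemma 4 bounds the expected product by $\exp\{-\kappa N(1\wedge|v|^2)\}$. Consequently

$$E(\mathcal E1_{\mathcal A})\le C\sigma^{-q}\exp(-\kappa\log^6n),$$

which is negligible.

Let $\tilde f$ be the density sampled in Step 3, and let $\epsilon_1=\ell N^{q-M/16}$. By Lemma 3, $\tilde f\ge1_{\mathcal B}\hat f/(1+\epsilon_1)$ on $\mathcal T_0$. Therefore

$$E(\tilde f\mid\mathcal F)\ge\frac{f_\sigma-\epsilon_2}{1+\epsilon_1}\quad\text{on }\mathcal T_0,\qquad \epsilon_2=\ell(N^{-M/8}+\sigma^2)+\mathcal E.$$

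The conditional total variation distance between $\tau$ and $T^\sigma$ is thus

$$\int\{f_\sigma-E(\tilde f\mid\mathcal F)\}_+\le P(T^\sigma\notin\mathcal T_0\mid\mathcal F)+\epsilon_1+CN^q\epsilon_2.\tag{16}$$

The first term on the right is negligible by Bernstein's inequality, because $E(T\mid\mathcal F)-T_0=O(\ell\sqrt N)$.

*The labels.* Given $T^\sigma=\tau$, the real labels have a law proportional to

$$e^{\vartheta^\top T(y)}\gamma_\sigma\{\tau-T(y)\}\prod\nu(dy_i)\ \propto\ \gamma_\sigma\{\tau+\sigma^2\vartheta_c-T(y)\}\prod\nu(dy_i).$$

Here we have completed the square, and the shift acts only on non-lattice coordinates. So Step 4, applied to $T^\sigma+\sigma^2\vartheta_c$, would return exactly the law of real labels. That shifted variable is within $C\sigma$ of $T^\sigma$ in total variation, since it moves a Gaussian of standard deviation $\sigma$ by $O(\sigma^2)$.

The conditional error of the labels in the cell is therefore at most (16) plus $C\sigma$. By the choices of $M$ and $\sigma$, its expectation on $\mathcal A$ is $O(n^{-1-s/d})$.

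Inactive cells have exactly the target law, and the cells are independent given $\mathcal F$. The main-sample covariates are independent of the pilot sample, and hence of $\hat c$. Summing over the $O(n)$ cells, and adding $P(\mathcal A^c)$ and the cost of (10), gives

$$\Delta_n\le C\sqrt n\,m^{-s}+Cn^{-s/d}\le Cn^{1/2-s(1-\lambda)/d}.$$

*Attainment of $c^*$.* Fix $P$. For the $j$th pair, let $V_j(x)$ be the conditional second moment matrix, under $P$ and given $X=x$, of the bracket in (3) with $\theta(x)$ in place of $\hat\theta_i$. Let $B_j(x)=\mathrm{Cov}\{t_j(Y),Y\mid X=x\}$. Here $j\ge1$ indexes the fixed sequence of pairs.

Almost every $x$ is a Lebesgue point of $f$ and of every $fV_j$. Fix such an $x$ and a number $0<c<c^*(x)$. For the pair $(t^*(x,\cdot),g^*(x,\cdot))$, both matrices equal $\mathcal I^*(x)$, by (2). Also, $c\mathcal I\prec\mathcal I^*$ is equivalent to $c\mathcal I^*\prec\mathcal I^*\mathcal I^{-1}\mathcal I^*$. Both matrices are continuous in $(t,g)$ under $L^2$ convergence, so density of the sequence provides a fixed $j$ with

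$$c\,V_j(x)\prec B_j(x)\mathcal I(x)^{-1}B_j(x)^\top.\tag{17}$$

This pair is a candidate for all large $n$. Since it is bounded, replacing $P$ by $P^\circ$ changes its conditional moments by a uniform $o(1)$. In the cell containing $x$, the population counterparts of $V_0,B_0,J_0$ therefore converge to

$$\Sigma_\psi\otimes V_j(x),\qquad \Sigma_\psi\otimes B_j(x),\qquad \Sigma_\psi\otimes\mathcal I(x),$$

where $\Sigma_\psi=\int\psi\psi^\top\succ0$. By Lemma 1, (17), and $\delta\to0$, inequality (4) holds for this pair and this $c$ with probability tending to one.

Hence $P\{\hat c(x)\ge c\}\to1$, under $P^\circ$ and, by (10), under $P$. Dominated convergence gives $E\int(c^*-\hat c)_+\,dP_X\to0$. ∎

**Proof of Corollary 1.** After thinning, each row of $\mathcal D^*$ is labeled with probability $\min\hat c$, independently of its value. This proves the first claim.

Under the continuity assumption, all matrices in (17) are continuous in $x$. For each $x$, choose $c_x\in(c,c^*(x))$ and a pair satisfying (17) with $c_x$. In every cell within a small neighborhood of $x$, the population matrices are close to the Kronecker products above, with $\Sigma_\psi$ replaced by $E(\psi\psi^\top\mid\text{cell})$. This matrix lies between $\kappa I$ and $CI$, so the strict inequality holds with a uniform margin in all such cells.

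A finite subcover and Lemma 1 give a constant $c'>c$ with $P(\min\hat c\ge c')\to1$. The law of large numbers completes the proof. ∎

**Proof of Corollary 2.** For binary $Y$, the function $\phi$ is affine in $Y$ given $X$. Hence

$$E\{\mathrm{Var}(\phi\mid X,\hat Y)\mid X\}=\{1-\rho^2(X)\}\,\mathrm{Var}(\phi\mid X).$$

Substituting $1/c^*=1+(\pi^{-1}-1)(1-\rho^2)$ gives $\Sigma(c^*)=\Sigma^{\rm PB}$.

The function $(1/\hat c-1/c^*)_+$ is bounded by $1/\pi$ and, by the proof of Theorem 3, tends to zero in probability at almost every $x$. The second claim follows by dominated convergence. ∎
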